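# COVERAGE ACCURACY OF BOOTSTRAP CONFIDENCE INTERVALS FOR A PROBABILITY DENSITY WITHOUT CRAMÉR'S CONDITION

Claude

*Autonomous unpublished manuscript*

Hall's expansion of the coverage probability of a percentile-$t$ interval for a density at a point was proved for kernels that satisfy Cramér's condition. We extend it to all bounded, compactly supported kernels, at the price of one additional remainder term. That term measures how close multiples of $K-cK^2$ come to being integer valued, where $c$ depends on the confidence level. We assume that the density is positive and continuous at the point, that the standardized bias tends to zero, that $nh\to\infty$, and that the bandwidths satisfy mild logarithmic conditions. At fixed one-sided levels other than $1/2$, the new term is negligible for polynomial kernels applied to rounded data, once the window contains a large enough power of $\log(nh)$ grid points. For kernels with $k$ nonzero values there is a sharp threshold. If $k\ge4$, Hall's expansion holds uniformly in the level for almost every choice of the values. If $k\le3$, then for almost every choice it fails for one-sided intervals undersmoothed at Hall's optimal rate.

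*Key words and phrases.* Bootstrap, confidence interval, coverage, Cramér's condition, Diophantine approximation, rounding.

## 1. Introduction

Coverage expansions for kernel confidence intervals rest on a continuity assumption about the values of the kernel. The assumption fails for the uniform kernel, for the averaged shifted histogram [14], and for any kernel applied to rounded observations. This paper examines what remains true without it.

Let $X_1,\dots,X_n$ be independent with density $f$, fix $x$, and put

$$\hat f=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$

Let $\beta(\alpha)$ be the coverage probability of the one-sided percentile-$t$ interval for $f(x)$ with nominal level $\alpha$. Bias is either ignored or estimated from an $r$th derivative estimator with bandwidth $h_1$, and $\eta$ is the standardized bias that remains. The main theorem of Hall [10] is that, uniformly in $\alpha$,

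$$\beta(\alpha)=\beta_0(\alpha)+o\{(nh)^{-1}+(h/h_1)^{r+1}+\eta^2\},\tag{1.1}$$

where, for explicit weights $w_j$,

$$\beta_0(\alpha)=\alpha+(nh)^{-1}w_1+(h/h_1)^{r+1}w_2+\eta^2w_3+\eta(nh)^{-1/2}w_4+\eta w_5 .$$

Hall takes the kernels to be piecewise smooth and strictly monotone, which supplies Cramér's condition.

We prove a version of (1.1) for every bounded, compactly supported kernel. It carries an extra remainder which, apart from logarithms, is $(nh)^{-1/2}/T(\alpha)$. Here $T(\alpha)$ is the least multiplier that makes $K-c_\alpha K^2$ nearly integer valued, and $c_\alpha$ is proportional to $(nh)^{-1/2}$ times the normal quantile. The term in $K^2$ comes from Studentizing, and it has two opposite effects.

First, it breaks up fine lattices. Suppose the Epanechnikov kernel is applied to data rounded to multiples of $h/m$. The distribution of $\hat f$ can then have atoms of size $(nh)^{-1/2}m^{-2}$, which suggests that (1.1) requires $m\gg(nh)^{1/4}$. In fact, at any fixed level other than $1/2$, it is enough that $m$ exceed a power of $\log(nh)$.

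Second, $K-c_\alpha K^2$ moves with $n$ and $\alpha$, so it can pass close to lattices that $K$ itself avoids. For a fixed kernel with $k$ distinct nonzero values we obtain the following picture, for almost every choice of those values. The lower bounds concern undersmoothed intervals with $h$ proportional to a power of $n$ and $\eta=O\{(nh)^{-1/2}\}$, and they hold along subsequences.

| $k$ | Largest value of $\lvert\beta-\beta_0\rvert$ over $\alpha$ |
|---|---|
| $1$ | $(nh)^{-1/2+o(1)}$ |
| $2$ | $(nh)^{-3/4+o(1)}$ |
| $3$ | $(nh)^{-1+o(1)}$, but not $O\{(nh)^{-1}\}$ |
| $\ge4$ | as in (1.1) |

Section 2 defines the intervals. Section 3 states the results, and Sections 4 and 5 prove the two theorems. The lower bounds are proved for one-sided intervals only, and a narrow borderline class of finitely valued kernels is left undecided.

Edgeworth expansions for $\hat f$ are due to Hall [9]. Calonico, Cattaneo and Farrell [3] obtained the analogue of (1.1) for robust bias correction, and Imai and Nishiyama [11] treated plug-in bandwidths, both under Cramér's condition. The uniform kernel is admitted in [4], but in regression with a continuously distributed response. Lattice corrections for sums go back to Esseen [6]; for the bootstrap, see Hall [8] and Lahiri [12].

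The closest general results are those of Angst and Poly [1], who introduced a weak Cramér condition satisfied by typical discrete laws, and of Song [15], who applied it to resampling. That condition restricts the characteristic function in all directions and excludes lattice laws, whereas ours involves a single direction for each level. Bobkov [2] and Dolgopyat and Fernando [5] related expansions for unstudentized sums to Diophantine properties of the atoms. Our $T(\alpha)$ is modelled on the essential least common denominator of Rudelson and Vershynin [13], and our use of the Cornish–Fisher expansion follows [10].

## 2. The estimators and intervals

Write $b=E\hat f-f(x)$, $\sigma^2=\operatorname{var}\hat f$, $U_i=(x-X_i)/h$ and

$$\hat\sigma^2=(nh)^{-2}\sum_{i=1}^n\{K(U_i)-h\hat f\}^2 .$$

The bias estimator is either $\hat b\equiv0$, which corresponds to undersmoothing, or

$$\hat b=\frac{\kappa_rh^r}{nh_1^{r+1}}\sum_{i=1}^nL^{(r)}\Big(\frac{x-X_i}{h_1}\Big),\qquad \kappa_r=\frac{(-1)^r}{r!}\int y^rK(y)\,dy,\tag{2.1}$$

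with $r\ge1$. In either case $\eta=(E\hat b-b)/\sigma$.

Let $\hat f^*$ and $\hat\sigma^*$ be computed from a bootstrap resample of size $n$. Let $F^*$ be the conditional distribution function of $S^*=(\hat f^*-\hat f)/\hat\sigma^*$, with $S^*=0$ when $\hat\sigma^*=0$. Put $\hat u_\alpha=\inf\{u:F^*(u)\ge\alpha\}$ and

$$\beta(\alpha)=P\{f(x)>\hat f-\hat\sigma\hat u_\alpha-\hat b\}.$$

The equal-tailed two-sided interval, taken closed on the right, has coverage $\beta\{(1+\alpha)/2\}-\beta\{(1-\alpha)/2\}$. Expansions of $\beta$ therefore apply to it as well.

## 3. Main results

**3.1. Summary.** Section 3.2 gives the general expansion. Sections 3.3 and 3.4 apply it to kernels with a continuous piece and to rounded data. Section 3.5 treats kernels with finitely many values, and shows that the extra remainder cannot be omitted.

**3.2. Main theorem.** Put

$$\tau=(nh)^{-1/2},\qquad \ell=\log(nh),\qquad \rho=(h/h_1)^{r+1},$$

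with $\rho=0$ when $\hat b\equiv0$. We assume the following.

(C1) The density $f$ is continuous at $x$ and $f(x)>0$. The kernel $K$ is measurable and may depend on $n$. For a fixed $C_1$, it satisfies $|K|\le C_1$ and vanishes outside $[-C_1,C_1]$. Also $\int K\to1$.

(C2) $nh\to\infty$, and $h\ell^\lambda\to0$ for every $\lambda$.

(C3) $\eta\to0$. If (2.1) is used, then $h_1\to0$ and $(h/h_1)\ell^\lambda\to0$ for every $\lambda$, and $L^{(r)}$ is a fixed, bounded, compactly supported function that is continuous at $0$ and not almost everywhere zero.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. With $z=z_\alpha=\Phi^{-1}(\alpha)$, $q(z)=(2z^2+1)/6$ and $\lambda_j=\int K^j$, Hall's weights are

$$
\begin{aligned}
w_1&=f(x)^{-1}\big(\tfrac32\lambda_2^{-3}\lambda_3^2-\lambda_2^{-2}\lambda_4\big)zq(z)\phi(z), & w_2&=\kappa_r\lambda_2^{-1}L^{(r)}(0)z\phi(z),\\
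w_3&=-\tfrac12z\phi(z),\qquad w_4=\tfrac16f(x)^{-1/2}\lambda_2^{-3/2}\lambda_3z\phi(z), & w_5&=\phi(z).
\end{aligned}
$$

Let $\|y\|$ be the distance from $y$ to the nearest integer. Define

$$c_\alpha=\frac{z_\alpha}{2nh\sigma},\qquad K_\alpha=K-c_\alpha K^2,\qquad d_\alpha(t)=\Big\{\int\|tK_\alpha(y)\|^2dy\Big\}^{1/2},$$

and, with $t_0=1/(4C_1)$,

$$T(\alpha)=\inf\{t\ge t_0:\ d_\alpha(t)\le\tau(1+\tau t)\ell^3\},\qquad T_*=\inf_{|z_\alpha|\le\ell}T(\alpha).$$

Since $d_\alpha$ is bounded, $t_0\le T(\alpha)\le C\tau^{-2}$. Here and below, $c$ and $C$ are positive constants whose values may change.

**THEOREM 1.** *There is an absolute constant $A>0$ such that, under* (C1)–(C3),

$$\beta(\alpha)=\beta_0(\alpha)+o(\tau^2+\rho+\eta^2)+O\{\tau\ell^A/T(\alpha)\}\tag{3.1}$$

*uniformly for $\alpha$ in compact subsets of $(0,1)$. With $T_*$ in place of $T(\alpha)$, it holds uniformly in $0<\alpha<1$.*

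Throughout, put $A'=2A+7$.

**3.3. Kernels with a continuous piece.**

**COROLLARY 1.** *Assume* (C1)–(C3). *Then* (1.1) *holds uniformly in $0<\alpha<1$ in each of the following cases.*

(a) *$K$ is fixed, and on some interval it is nonconstant and Hölder continuous with exponent $\gamma\in(1/3,1]$.*

(b) *$K$ is linear on an interval of length $e_n\ge\ell^{A'}/(nh)$, and its increment over that interval is bounded away from zero.*

PROOF. Note that $c_\alpha\to0$ uniformly for $|z_\alpha|\le\ell$.

In case (a), for large $t$, the function $tK_\alpha$ takes at least $ct$ different half-integer values. It stays within $1/4$ of each on an interval of length $ct^{-1/\gamma}$. Thus $d_\alpha(t)^2\ge ct^{1-1/\gamma}$, and by compactness this extends to all $t\ge t_0$. It follows that $T_*\ge c\tau^{-4\gamma/(1+\gamma)}\ell^{-C}$, and $4\gamma/(1+\gamma)>1$.

In case (b), a change of variable gives $d_\alpha(t)^2\ge ce_n$ for $t\ge t_0$. Hence $T_*\ge ce_n^{1/2}\tau^{-2}\ell^{-3}\ge c\tau^{-1}\ell^{A+1/2}$. In both cases the last term of (3.1) is $o(\tau^2)$. □

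Case (a) with $\gamma=1$ contains the theorem of [10] for the compactly supported kernels treated there. (That $h_1\to0$, and that $L^{(r)}$ is continuous at $0$, are implicit in [10].) No monotonicity is needed, and $nh$ may grow arbitrarily slowly. Case (a) also covers kernels built from the Cantor function, which violate Cramér's condition. By case (b), the uniform kernel can be repaired by sloping its edges over intervals containing only a power of $\log(nh)$ observations.

**3.4. Rounded data.** Rounding the data to a grid of width $h/m$ replaces the kernel by a step function with steps of length $1/m$. The effect on bias is included in $\eta$.

**COROLLARY 2.** *Assume* (C1)–(C3), *and let $P$ be a fixed polynomial of degree $d\ge1$. Suppose that $K$ takes the values $c_nP\{(j+y_n)/m\}$ on disjoint intervals of length $1/m$, as $j$ runs through at least $cm$ consecutive integers. Here $c_n\to1$ and $y_n$ is real. If $m\ge\ell^{A'}$, then* (1.1) *holds uniformly on compact subsets of $(0,1)\setminus\{1/2\}$.*

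PROOF. Let $\theta(j)$ be a polynomial of fixed degree $D$ with leading coefficient $y/D!$, where $|y|\le1/2$. Suppose the root mean square of $\|\theta(j)\|$ over the block is at most $C\varepsilon$, with $\varepsilon$ sufficiently small. The $D$th difference of $\theta$ with step $i$ equals $i^Dy$. Averaging over $j$ gives $\|i^Dy\|\le C'\varepsilon$ for $1\le i\le c'm$. Induction along $i=1,2,4,\dots$ then gives $|i^Dy|\le C'\varepsilon$ for these $i$, so

$$m^D|y|=O(\varepsilon).\tag{3.2}$$

Suppose now that $t=T(\alpha)\le c\min(m^{2d}\tau^{-1},\tau^{-2}\ell^{-3})$ with $c$ small, and put $\varepsilon=\tau(1+\tau t)\ell^3$. Since $|c_\alpha|\asymp\tau$, applying (3.2) to $tK_\alpha$ with $D=2d$ gives $\tau t=O(\varepsilon)$. Hence $t=O(\ell^3)$ and $tK=tK_\alpha+O(\varepsilon)$.

We may therefore apply (3.2) to $tK$ with $D=d$. It gives $t=O(\varepsilon)=o(1)$, contradicting $t\ge t_0$. So the last term of (3.1) is $O(\tau^2m^{-2d}\ell^A+\tau^3\ell^{A+3})=o(\tau^2)$. □

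The case $d=1$ includes the averaged shifted histogram with $m$ shifts.

**3.5. Kernels with finitely many values.** Let $K$ be fixed, with distinct nonzero values $a_1,\dots,a_k$, each taken on a set of positive measure. Put $a=(a_j)$ and $a^2=(a_j^2)$. If $k\ge2$, each $p\in\mathbb R^k$ has a unique decomposition

$$p=ta+sa^2+e,\qquad e\perp a,\ a^2,\tag{3.3}$$

and we define

$$Q(p)=|s|+|p|\,|e| .$$

If $k=1$, put $Q\equiv0$. The lower bounds use one further condition.

(C4) $\hat b\equiv0$, $h=Hn^{-\zeta}$ with $H>0$ and $0<\zeta<1$, and $\eta=O(\tau)$.

This holds at Hall's optimal rate $\zeta=1/(r+1)$ when $K$ has order $r$ and $f$ has $r$ bounded derivatives near $x$.

**THEOREM 2.** *Let $K$ be as above, and assume* (C1)–(C3).

(a) *If $Q(p)\ge(\log|p|)^{A'}$ for all but finitely many $p\in\mathbb Z^k$, then* (1.1) *holds uniformly in $0<\alpha<1$.*

(b) *If $\inf\{Q(p):p\in\mathbb Z^k,\ p\ne0\}=0$ and* (C4) *holds, then*

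$$\limsup_{n\to\infty}\ \tau^{-2}\sup_\alpha|\beta(\alpha)-\beta_0(\alpha)|=\infty .$$

(c) *Assume* (C4), *and let $I\subset(0,1)$ be a nonempty open interval. If all ratios $a_i/a_j$ are rational, then $\limsup\tau^{-1}\sup_I|\beta-\beta_0|>0$. If $k=2$, then $\limsup\tau^{-3/2}\sup_I|\beta-\beta_0|>0$.*

Some vectors $a$ may satisfy neither (a) nor (b), but they form a Lebesgue null set.

**COROLLARY 3.** *For $k\ge4$, almost every $a\in\mathbb R^k$ satisfies the condition on $Q$ in* (a). *The condition on $Q$ in* (b) *holds for every $a$ when $k\le2$, and for almost every $a$ when $k=3$. For $k\le3$ and almost every $a$, conditions* (C1)–(C4) *imply*

$$\sup_\alpha|\beta-\beta_0|=O(\tau^{(k+1)/2-\varepsilon})\quad\text{for every }\varepsilon>0,$$

*and the exponent $(k+1)/2$ cannot be increased.*

## 4. Proof of Theorem 1

The proof has six steps. We write $\tilde O(\delta)$ for $O(\delta\ell^C)$ with an absolute exponent $C$, and call a quantity *negligible* if it is $O(\tau^\lambda)$ for all $\lambda$. Put

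$$\varepsilon_n=\tau^3+n^{-1}+\tau\rho+\rho^2 .$$

Since $n^{-1}=h\tau^2$, (C2) and (C3) give $\tilde O(\varepsilon_n)=o(\tau^2+\rho)$. The *window* is $[x-C_1h,x+C_1h]$.

STEP (i): Notation and good samples. Let $\bar K=EK(U_1)=O(h)$, $Y_i=K(U_i)-\bar K$ and

$$\mu_j=h^{-1}EY_1^j,\qquad g_j=\mu_j\mu_2^{-j/2},\qquad Z_j=\tau\mu_2^{-j/2}\sum_i(Y_i^j-EY_1^j),\qquad 1\le j\le4.$$

For $j\ge2$ we have $\mu_j=\lambda_jf(x)+o(1)$, and $\lambda_2$ is bounded away from zero. Also $\sigma=\tau\mu_2^{1/2}$ and $Z_1=(\hat f-E\hat f)/\sigma$. The ratio $R=\hat\sigma/\sigma$ satisfies $R^2=1+\tau Z_2-Z_1^2/n$. Thus, when $|Z_1|,|Z_2|\le\ell$,

$$R=1+\tfrac12\tau Z_2-\tfrac18\tau^2Z_2^2+\tilde O(\tau^3+n^{-1}).\tag{4.1}$$

Put $Z_0=(\hat b-E\hat b)/\sigma$. It is a sum of independent centred terms of size $O(\tau\rho)$. Direct calculation gives $\operatorname{cov}(Z_j,Z_0)=O(\rho)$, $\operatorname{var}Z_0=O(\rho^2h_1/h)=o(\rho)$ and

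$$c_0:=\operatorname{cov}(Z_1,Z_0)-\tfrac12\operatorname{var}Z_0=\rho\{\kappa_r\lambda_2^{-1}L^{(r)}(0)+o(1)\}.\tag{4.2}$$

Call the sample *good* if $|Z_j|\le\ell$ for $1\le j\le4$, the window contains at most $Cnh$ observations, and

$$\sum_i\|tK_\alpha(U_i)\|^2\ge c\,nh\,d_\alpha(t)^2\tag{4.3}$$

whenever $|z_\alpha|\le\ell$, $0<t\le C\tau^{-2}$ and $d_\alpha(t)\ge\tau\ell^3$.

A sample fails to be good with negligible probability. For the first two requirements this is Bernstein's inequality. For (4.3), take a grid of mesh $\tau^{10}$ in $(t,z_\alpha)$. At a grid point with $d_\alpha(t)\ge\tau\ell^3/2$, the summands lie in $[0,1]$ and their sum has mean at least $c\,nh\,d_\alpha(t)^2\ge c\ell^6$. By Chernoff's bound, the sum falls below half its mean with probability at most $e^{-c\ell^6}$. A union bound, and the Lipschitz property of $\|\cdot\|$, give (4.3).

On good samples, the empirical versions of the moments satisfy

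$$\hat\mu_2=\mu_2R^2,\quad \hat g_3=g_3+\tau(Z_3-\tfrac32g_3Z_2)+\tilde O(\tau^2+h\tau),\quad \hat g_4=g_4+\tilde O(\tau).\tag{4.4}$$

STEP (ii): A quadratic statistic. Let $|z_\alpha|\le\ell$ and $t_0\le T\le T(\alpha)$. Let $u$ and $q$ be numbers with

$$|u-z_\alpha|\le C(T^{-1}+\tau\ell^2),\qquad |q|\le C\ell^2.\tag{4.5}$$

Define

$$W_0=Z_1-Z_0-\tfrac12u\tau Z_2+q\tau^2(Z_3-\tfrac32g_3Z_2),\qquad W=W_0+\tfrac18u\tau^2Z_2^2 .$$

Put $D=q\tau^2(\tfrac32g_3^2-g_4)+c_0$ and

$$
\begin{aligned}
P_1(y)&=g_3(\tfrac16y^3-\tfrac12uy^2),\\
P_2(y)&=\tfrac12P_1(y)^2+g_4(\tfrac18u^2y^2-\tfrac14uy^3+\tfrac1{24}y^4)+\tfrac18u(g_4y+g_3^2y^3).
\end{aligned}
$$

Let $G$ be the function with $G(-\infty)=0$ and Fourier–Stieltjes transform

$$\hat G(\omega)=e^{-\omega^2/2}\{1+\tau P_1(i\omega)+\tau^2P_2(i\omega)+D\omega^2\}.$$

Then, for a fixed polynomial $P_3$,

$$G(y)=\Phi(y)+\big[\tau g_3\{\tfrac12uy-\tfrac16(y^2-1)\}+\tau^2P_3(y,u,g_3,g_4)+Dy\big]\phi(y).\tag{4.6}$$

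We claim that

$$\sup_y|P(W\le y)-G(y)|=\tilde O(\tau/T+\varepsilon_n).\tag{4.7}$$

We claim the same for resampling from a good sample. In that case $q$, $Z_0$ and $\rho$ are set to zero and the moments are empirical, but $K_\alpha$ and $T$ are unchanged.

Esseen's smoothing inequality ([7], Section XVI.3) bounds the left side of (4.7) by

$$\frac1\pi\int_{-\Omega}^{\Omega}\frac{|Ee^{i\omega W}-\hat G(\omega)|}{|\omega|}\,d\omega+\frac{24\sup|G'|}{\pi\Omega}.$$

Take $\Omega=c\tau^{-1}\min(T,\rho^{-1})$ with $c$ small. The last term is then $O(\tau/T+\tau\rho)$. The next two steps bound the integral under both sampling laws.

STEP (iii): Frequencies $|\omega|\le\ell^4$. The summands of $W_0$ are $O(\tau)$. Up to errors $\tilde O(\varepsilon_n)$, its second, third and fourth cumulants are

$$1-u\tau g_3+\tfrac14u^2\tau^2g_4-2D,\qquad \tau g_3-\tfrac32u\tau^2g_4,\qquad \tau^2g_4 .$$

The remainder in the cumulant expansion of $\log Ee^{i\omega W_0}$ is $\tilde O(\tau^3)$. Differentiating the joint characteristic function of $(W_0,Z_2)$ twice in its second argument gives

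$$E(Z_2^2e^{i\omega W_0})=(g_4-g_3^2\omega^2)e^{-\omega^2/2}+\tilde O(\tau+h+\rho).$$

Since $EZ_2^4=O(1)$,

$$Ee^{i\omega W}=Ee^{i\omega W_0}+\tfrac18i\omega u\tau^2E(Z_2^2e^{i\omega W_0})+\tilde O(\tau^4)=\hat G(\omega)+\tilde O(\varepsilon_n).$$

The difference $Ee^{i\omega W}-\hat G(\omega)$ is also $O(|\omega|)$, a bound we use for $|\omega|\le\tau^3$. This range therefore contributes $\tilde O(\varepsilon_n)$.

STEP (iv): Frequencies $\ell^4<|\omega|\le\Omega$. By symmetry take $\omega>0$. Since $\hat G(\omega)$ is negligible, it suffices to show the same for $Ee^{i\omega W}$. Put

$$c'=\frac{u\tau}{2\mu_2^{1/2}},\qquad t=\frac{\omega\tau(1+2c'\bar K)}{2\pi\mu_2^{1/2}},\qquad \vartheta=\tfrac18\omega u\tau^2=O(\tau t\ell).$$

Then $t<T$, and

$$d_\alpha(t)\ge\tau(1+\tau t)\ell^3.\tag{4.8}$$

For $t\ge t_0$ this follows from the definition of $T(\alpha)$. For $t<t_0$ we have $|tK_\alpha|\le1/2$, so $d_\alpha(t)\ge ct\ge c\tau\ell^4$.

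We first remove the quadratic term. Let $\chi(y)=\int_{-\ell}^{\ell}\phi(y-y')\,dy'$. By Bernstein's inequality, $E\{1-\chi(Z_2)\}$ is negligible. The Fourier transform of $y\mapsto\phi(y-y')e^{i\vartheta y^2}$ at $\omega'$ has modulus

$$(1+4\vartheta^2)^{-1/4}\exp\Big\{-\frac{(\omega'-2\vartheta y')^2}{2(1+4\vartheta^2)}\Big\}.$$

Apply Fourier inversion to $\chi(y)e^{i\vartheta y^2}$. The frequencies $|\omega'|>5(1+|\vartheta|)\ell$ make a negligible contribution. The remaining ones have total weight at most a power of $\tau^{-1}$. It is therefore enough to show that

$$E\exp(i\omega W_0+i\omega'Z_2)\ \text{ is negligible for }|\omega'|\le C(1+\tau t)\ell^2.\tag{4.9}$$

Up to an additive constant, $\omega W_0+\omega'Z_2=2\pi\sum_i\theta(X_i)$, where $\theta=\theta_0+\theta_1$. The function $\theta_0$ comes from $Z_0$. It is a multiple of $L^{(r)}\{(x-\cdot)/h_1\}$ of size $O(t\rho)$, so $|\theta_0|\le1/2$. The function $\theta_1$ vanishes outside the window, and

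$$\theta_1(X_i)=tK_\alpha(U_i)+O\{\tau(1+\tau t)\ell^2\}.\tag{4.10}$$

To check (4.10), note that the terms in $\omega'$ and $q$ contribute $O(\tau|\omega'|)$ and $O(\tau^2t\ell^2)$. The other terms give $t\{K-c'K^2/(1+2c'\bar K)\}$. By (4.4) and (4.5), the coefficient $c'/(1+2c'\bar K)$ differs from $c_\alpha$ by $O(\tau/T+\tau^2\ell^2)$.

By (4.8) and (4.10), together with (4.3) in the resampling case, $nE\|\theta_1\|^2\ge c\ell^6$. Because $h/h_1\to0$, the window carries at most half of $E\theta_0^2$ for large $n$. Outside the window $\|\theta\|=|\theta_0|$, while inside it $\|\theta_1\|^2\le2\|\theta\|^2+2\theta_0^2$. Hence $E\|\theta_1\|^2\le2E\|\theta\|^2$.

Finally, $\theta=0$ with probability at least $1/2$. For an independent copy $\theta'$,

$$|Ee^{2\pi i\theta}|^2=E\cos2\pi(\theta-\theta')\le1-cE\|\theta\|^2 .$$

The expectation in (4.9) is thus at most $e^{-c\ell^6}$ in modulus. This proves (4.7).

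STEP (v): The bootstrap quantile. Let $F(u;g_3,g_4)$ be (4.6) with $y=u$ and $D=0$. Its term in $\tau$ is $\tau g_3q(u)\phi(u)$. Taylor expansion gives a polynomial $P_4$ such that

$$u(z)=z-\tau g_3q(z)+\tau^2P_4(z,g_3,g_4)$$

satisfies $F\{u(z);g_3,g_4\}=\Phi(z)+\tilde O(\tau^3)$ for $|z|\le\ell$. Let $\hat u(z)$ be the same expression with $\hat g_3,\hat g_4$.

Take $T=T(\alpha)$ for the first assertion of the theorem and $T=T_*$ for the second. Put $\delta=(\tau/T+n^{-1})\ell^C$, with a sufficiently large absolute exponent $C$; recall that $\tau^3=O(\tau/T)$. Suppose $2\delta\le\alpha\le1-2\delta$, and let $z_\pm=z_{\alpha\pm\delta}$. Then $|z_\pm|\le\ell$.

The values $u(z_\pm)$ and $\hat u(z_\pm)$ are admissible in (4.5). For the first assertion this holds because $z_\pm-z_\alpha=O(\delta)$. For the second, we use (4.5) at the levels $\alpha\pm\delta$.

By (4.1) and (4.7) for the resample, $F^*\{\hat u(z_\pm)\}$ is within $\delta/2$ of $\alpha\pm\delta$. Hence, on good samples,

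$$\hat u(z_-)\le\hat u_\alpha\le\hat u(z_+).\tag{4.11}$$

STEP (vi): The coverage probability. The interval covers $f(x)$ exactly when $Z_1-Z_0-\eta<R\hat u_\alpha$. Let $z$ be either of $z_\pm$, and take $u=u(z)$ and $q=q(z)$. By (4.1) and (4.4), on good samples,

$$Z_1-Z_0-R\hat u(z)=W-u+\tilde O(\tau^3+n^{-1}).$$

So (4.7) and (4.11) place $\beta(\alpha)$ between the two corresponding values of $G(u+\eta)$, up to an error $\tilde O(\tau/T+\varepsilon_n)$.

From (4.6),

$$G(u)=\Phi(z)+Dz\phi(z)+\tilde O(\varepsilon_n),\qquad G'(u)=\phi(z)(1+\tfrac16\tau g_3z)+O(\tau^2+\rho),$$

and $G''=-z\phi(z)+o(1)$ between $u$ and $u+\eta$. The last two estimates are uniform without logarithms, because a polynomial in $(y,z)$ times $\phi(y)$ is bounded for $|y-z|\le1$. Using (4.2) and $\mu_j=\lambda_jf(x)+o(1)$, we obtain

$$G(u+\eta)=\beta_0(\alpha\pm\delta)+o(\tau^2+\rho+\eta^2).$$

Each $dw_j/d\alpha$ is a polynomial in $z_\alpha$, so $\beta_0(\alpha\pm\delta)=\beta_0(\alpha)+\tilde O(\delta)$. This proves (3.1) on $[2\delta,1-2\delta]$.

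For $\alpha<2\delta$, use $0\le\beta(\alpha)\le\beta(2\delta)$ and $\beta_0=\tilde O(\delta)$ on $(0,2\delta]$. The case $\alpha>1-2\delta$ is symmetric. □

## 5. Proofs of Theorem 2 and Corollary 3

Step (i) proves part (a). Steps (ii)–(vi) prove (b) and (c). The difficulty there is that the true and the bootstrap distributions both oscillate, and we must show that the two oscillations do not cancel. Step (vii) proves the corollary.

STEP (i): Proof of (a). Suppose $k\ge2$, $|z_\alpha|\le\ell$ and $t=T(\alpha)\le\tau^{-1}\ell^{A+1}$. Then some $p\in\mathbb Z^k$ lies within $C\tau(1+\tau t)\ell^3$ of $ta-tc_\alpha a^2$. Hence

$$p\ne0,\qquad |p|\asymp t,\qquad Q(p)\le Ct\tau(1+\tau t)\ell^3.\tag{5.1}$$

The hypothesis of (a) implies $\inf_{p\ne0}Q(p)>0$, since a zero of $Q$ would be shared by all its multiples. So (5.1) excludes $t\le\tau^{-1/2}$ for large $n$. If $t>\tau^{-1/2}$, then $\log|p|\asymp\ell$ and $Q(p)\le C\ell^{2A+5}$, which is also excluded. Thus $T_*\ge\tau^{-1}\ell^{A+1}$, and Theorem 1 gives (a).

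STEP (ii): Choice of a lattice direction. Assume (C4) in Steps (ii)–(vi). Put $S_0=(Z_1-\eta)/R$ and $V=F^*(S_0)$. Apart from the negligible event $\hat\sigma=0$,

$$\beta(\alpha)=P(V<\alpha),\qquad\text{while}\qquad\beta_0(\alpha)=\alpha+\eta\phi(z_\alpha)+O(\tau^2).\tag{5.2}$$

If $k=1$, then $V$ is a function of one binomial count, and $V=\Phi(Z_1)+o(1)$ for bounded $Z_1$. So $\beta$ has jumps of size at least $c\tau$ in $I$, and (b) and (c) follow. From now on let $k\ge2$. By the Cauchy–Schwarz inequality, $v:=\lim(g_4-g_3^2)>0$.

We choose a sequence of sample sizes and primitive vectors $p\in\mathbb Z^k$, with $t>0$ in (3.3), such that

$$\varepsilon:=\tau|p|\to0,\qquad s=O(\varepsilon),\qquad |e|=o(\tau),\qquad |s|/\tau\to0\text{ or }\infty.\tag{5.3}$$

*Rational ratios.* Take a fixed primitive $p$ proportional to $a$, so that $s=0$ and $e=0$.

*The rest of case* (b). Now $Q$ does not vanish on nonzero integer vectors. Call $p$ a *record* if it minimizes $Q$ among nonzero integer vectors of length at most $|p|$. Records are primitive, and there is a sequence of them with $Q(p)\to0$ and $|p|\to\infty$.

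Consecutive values of $\tau$ have ratio tending to one, so we can choose $n$ with $\varepsilon\sim Q(p)^{1/2}$. If $|s|/\tau$ does not then tend to infinity, pass to a subsequence on which it is bounded, and choose $\varepsilon\sim Q(p)^{1/4}$ instead. Either way (5.3) holds.

*Case* (c) *with $k=2$ and an irrational ratio.* Here $e=0$, and records satisfy $|s|\le C/|p|$ by Dirichlet's approximation theorem. Successive large records have opposite signs of $s$. Otherwise their difference would be shorter than the later one, and would have smaller $Q$ than the earlier one.

Fix $z\ne0$ with $\Phi(z)\in I$. Choose records with $sz<0$, and then $n$, so that

$$-2s\mu_2^{1/2}/(\tau t)\to z.\tag{5.4}$$

Then (5.3) holds. Also $\tau\le C|p|^{-2}$, so $\tau/|p|\ge c\tau^{3/2}$.

In all cases $t\asymp|p|$, and either $p$ is fixed or it is a record with $Q(p)\ge c\varepsilon^4$. Note that $\tau/|p|=\tau^2/\varepsilon$. It therefore remains to show that $\sup|\beta-\beta_0|$ is not $o(\tau/|p|)$ along our sequence, the supremum being over $I$ in case (c).

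STEP (iii): A Fourier estimate. We show that, for every $c>0$,

$$\int_{1/(2|p|)<|\theta|\le1/2}\exp\{-c\tau^{-2}\operatorname{dist}(\theta p,\mathbb Z^k)^2\}\,\frac{d\theta}{|\theta|}=o(\tau/|p|).\tag{5.5}$$

For fixed primitive $p$ the distance is bounded below, and (5.5) is clear. So let $p$ be a record.

Points $\theta$ at which the distance is at least $1/4$ contribute negligibly. At any other point, the nearest lattice vector $p'$ is not a multiple of $p$, and it satisfies $|p'|\le\frac34|p|$ and $|\theta|\ge c|p'|/|p|$. Let $d(p')$ be its distance from the line $\mathbb Rp$. The total contribution of $p'$ is at most

$$C\frac\tau{|p'|}\exp\{-c\,d(p')^2/\tau^2\}.$$

Splitting $p'$ along and across $p$, the record property gives

$$Q(p)\le Q(p')\le\tfrac34Q(p)+C|p'|\,d(p').$$

Therefore $|p|/|p'|\le C\varepsilon^{-3}d(p')/\tau$.

Two nonparallel integer vectors span a parallelogram of area at least one. So the projection of $\mathbb Z^k$ onto $p^\perp$ is $|p|^{-1}$-separated. After division by $\tau$, the projections of the vectors $p'$ are nonzero points of an $\varepsilon^{-1}$-separated lattice, and each occurs at most twice. The sum of the contributions is thus at most $C(\tau/|p|)\varepsilon^{-3}e^{-c/\varepsilon^2}$. This proves (5.5).

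STEP (iv): An oscillating expansion. In this step the values $a_j$ may have any probabilities that are asymptotically equivalent to the true ones, and all moments refer to those probabilities. Let $M$ be the vector of counts of the $k$ values. Put $\xi=\tau(M-EM)$ and $J=p\cdot M$, and define

$$\Delta=\frac{\tau}{(t+2s\bar K)\mu_2^{1/2}},\qquad \Lambda=-\frac{s\mu_2}\tau,\qquad \nu(u)=\frac{u\tau}{2\Delta}-\Lambda .$$

By (5.3), $\Delta\asymp\tau/|p|$, $\tau^2=o(\Delta)$ and $\Delta\Lambda=O(\tau)$. The variables $Z_1,Z_2$ are linear in $\xi$, and (3.3) gives

$$J-EJ=Z_1/\Delta-\Lambda Z_2+e\cdot\xi/\tau .\tag{5.6}$$

Let $u$ be bounded, with $\nu(u)\to\nu_0\ne0$. Put $F_1(u)=\Phi(u)+\tau g_3q(u)\phi(u)$. We claim that

$$P(Z_1/R\le u)=F_1(u)+\Delta\phi(u)\Psi(EJ+u/\Delta+\nu_0g_3u)+o(\Delta),\tag{5.7}$$

where

$$\Psi(y)=\sum_{j\ge1}e^{-2\pi^2j^2\nu_0^2v}\,\frac{\sin2\pi jy}{\pi j}.$$

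Thus $\Psi$ is the sawtooth function $\frac12-y+\lfloor y\rfloor$ convolved with $N(0,\nu_0^2v)$.

As in Step (iv) of Section 4, for $y\in\mathbb R^k$,

$$|Ee^{2\pi iy\cdot M}|\le\exp\{-c\tau^{-2}\operatorname{dist}(y,\mathbb Z^k)^2\}.$$

Differentiating the product formula shows that inserting a factor $(1+|\xi|^2)^2$ costs at most $C\{1+\tau^{-1}\operatorname{dist}(y,\mathbb Z^k)\}^4$. The same bound therefore holds with that factor, for different constants.

Apply Fourier inversion to the integer variable $J$. The range $|\theta|>1/(2|p|)$ is controlled by (5.5). On the remaining range, substitute $\omega=2\pi\theta/\Delta$; the integrand is dominated by $Ce^{-c\omega^2}$. This gives

$$\sup_jE\{(1+|\xi|^2)^2;\,J=j\}\le C\Delta.\tag{5.8}$$

A factor $e^{i\omega'Z_2}$, with $\omega'$ fixed, shifts $y$ by only $O(\tau)$. So the central limit theorem and dominated convergence give, whenever $\Delta(j-EJ)=u+o(1)$,

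$$\Delta^{-1}E(e^{i\omega'Z_2};\,J=j)=\phi(u)Ee^{i\omega'Z}+o(1),\qquad Z\sim N(g_3u,v).\tag{5.9}$$

For the distribution function of $J$, use

$$P(J\le j)=\frac12-\int_{-1/2}^{1/2}\frac{E\sin\{2\pi\theta(J-j-\frac12)\}}{2\sin\pi\theta}\,d\theta .$$

The outer range again contributes $o(\Delta)$ by (5.5). On the inner range, replacing $\sin\pi\theta$ by $\pi\theta$ costs $O(\Delta^2)$, and truncating the cumulant expansion after the third cumulant costs $O(\tau^2)$. By (5.6), $\Delta(J-EJ)$ has variance $1-2\Delta\Lambda g_3+o(\Delta)$ and third cumulant $\tau g_3+O(\tau^2)$. With $y=EJ+u/\Delta$, it follows that

$$P(J\le y)=\Phi(u)+\phi(u)\big\{\Delta\Lambda g_3u-\tfrac16\tau g_3(u^2-1)+\Delta(\lfloor y\rfloor+\tfrac12-y)\big\}+o(\Delta).\tag{5.10}$$

Outside the negligible event $|\xi|>\ell$, the inequality $Z_1/R\le u$ has the form

$$J\le y+\nu(u)Z_2+o(1)(1+|\xi|^2).$$

Compare it with $J\le y$ on each event $\{J=j\}$. By (5.8), the two differ there with probability at most $C\Delta(1+|j-y|)^{-2}$. We may therefore sum (5.9) over $j$ to obtain

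$$P(Z_1/R\le u)-P(J\le y)=\Delta\phi(u)E\{\lfloor y+\nu_0Z\rfloor-\lfloor y\rfloor\}+o(\Delta).$$

Add (5.10) and use $\Delta\{\Lambda+\nu(u)\}=u\tau/2$. This gives (5.7).

STEP (v): The bootstrap $p$-value. Return to the true probabilities. In the rational case, fix $u_0\ne0$ with $\Phi(u_0)\in I$, and let $\nu_0=\lim\nu(u_0)$. There $\Lambda=0$.

In the other cases, put $\nu_0=v^{-1/2}$, which ensures $|\Psi|<1/8$, and define $u_0$ by $\nu(u_0)=\nu_0$. Then $u_0$ is bounded, and we may assume that it converges. Under (5.4), its limit is $z$.

Let $w=(\tau/|p|)^{1/2}$, so that $\tau=o(w)$ and $w|p|\to0$. For fixed large $B$, consider the event

$$\mathcal E_B=\{|\xi|\le B,\ |Z_1-u_0|\le(1-B^{-1})w\}.$$

On this event $S_0=Z_1+O(\tau)$ and $\nu(S_0)=\nu_0+o(1)$. Since $\hat\mu_2=\mu_2R^2$, and the empirical version of $\bar K$ is $\bar K+O(h\tau)$, the bootstrap versions of $\Delta$, $\Lambda$ and $\nu$ satisfy

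$$1/\Delta^*=R/\Delta+o(1),\qquad \Lambda^*=\Lambda+o(1),\qquad \nu^*(S_0)=\nu_0+o(1).$$

Hence (5.7) applies to the resample at $u=S_0$, uniformly on $\mathcal E_B$.

The bootstrap mean of $J^*$ is the integer $J$. By (5.6),

$$S_0/\Delta^*=(Z_1-\eta)/\Delta+o(1)=J-EJ-\eta/\Delta+\Lambda Z_2+o(1).$$

Modulo one, the argument of $\Psi$ is therefore $y_1+\Lambda Z_2+o(1)$, with $y_1$ nonrandom. Also $\tau\hat g_3=\tau g_3+o(\Delta)$. Inverting $F_1$ near $u_0$, we find

$$F_1^{-1}(V)=S_0+\Delta\Psi(y_1+\Lambda Z_2)+o(\Delta).\tag{5.11}$$

Moreover $S_0=Z_1-\eta-\frac12S_0\tau Z_2+O(\tau^2)$. Using (5.6) once more,

$$X:=F_1^{-1}(V)/\Delta\equiv y_2-\nu_0Z_2+\Psi(y_1+\Lambda Z_2)+o(1)\pmod 1\tag{5.12}$$

on $\mathcal E_B$, with $y_2$ nonrandom.

STEP (vi): The oscillations do not cancel. Suppose that $\beta-\beta_0=o(\Delta)$ uniformly near $\lim\Phi(u_0)$. By (5.2), on $[u_0-w,u_0+w]$ the function $P\{V<F_1(u)\}$ is then within $o(\Delta)$ of a function with derivative $\phi(u_0)+o(1)$. Put

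$$\mathcal E=\{F_1(u_0-w)\le V<F_1(u_0+w)\}.$$

Integrating the $o(\Delta)$ error by parts, and using $\Delta=o(w)$, we get

$$P(\mathcal E)\sim2w\phi(u_0),\qquad E(e^{2\pi iX};\mathcal E)=o(w).\tag{5.13}$$

By (5.11), $\mathcal E_B\subset\mathcal E$ for large $n$. By Stirling's formula, the point probabilities of $\xi$ are asymptotic to $\tau^k$ times a nondegenerate normal density, uniformly on $|\xi|\le B$. The mesh $\tau$ is $o(w)$, and the right side of (5.12) changes across a cell by $O\{\tau(1+|\Lambda|)\}+o(1)=o(1)$. Sums over $\mathcal E_B$ may therefore be replaced by normal integrals, with error $o(w)$.

In particular, $P(\mathcal E_B)/P(\mathcal E)\to1$ as $n\to\infty$ and then $B\to\infty$. Consequently, with $Z\sim N(g_3u_0,v)$,

$$\frac{|E(e^{2\pi iX};\mathcal E)|}{2w\phi(u_0)}=\Big|E\exp\big[2\pi i\{-\nu_0Z+\Psi(y_1+\Lambda Z)\}\big]\Big|+o(1).$$

If $\Lambda\to0$, the right side tends to $e^{-2\pi^2\nu_0^2v}$. If $|\Lambda|\to\infty$, the Riemann–Lebesgue lemma shows that it tends to

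$$e^{-2\pi^2\nu_0^2v}\,\Big|\int_0^1e^{2\pi i\Psi(y)}dy\Big|,$$

which is positive because $|\Psi|<1/8$. By (5.3), one of these cases occurs, and each contradicts (5.13). This proves (b) and (c). □

STEP (vii): Proof of Corollary 3. For $k=1$, use $T_*\ge t_0$ and Theorem 2(c). Let $k\ge2$, and restrict $a$ to a closed ball on which its entries are distinct and nonzero.

Fix $\delta<(k-3)/(k-1)$. Suppose $N\le|p|<2N$ and $Q(p)\le y:=CN^\delta$. Then, for large $N$, $|t|\asymp N$ and

$$a+(s/t)a^2=p/t+O(y/N^2),\qquad |s/t|\le Cy/N.$$

For small $s/t$, the map $a\mapsto a+(s/t)a^2$ has a Lipschitz inverse. So, for given $p$, the vector $a$ lies within $Cy/N^2$ of a Lipschitz image of a rectangle with sides $O(1)$ and $O(y/N)$, parametrized by $(N/t,s/t)$. This set has volume $O(y^{k-1}N^{3-2k})$.

Summing over $p$ gives $O(N^{\delta(k-1)+3-k})$, which is summable over $N=2^j$. Also, $Q(p)=0$ only when $a$ is proportional to $p$. By the Borel–Cantelli lemma, almost every $a$ satisfies

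$$Q(p)\ge c(a,\delta)|p|^\delta\quad\text{for all nonzero }p\in\mathbb Z^k.\tag{5.14}$$

For $k\ge4$ we may take $\delta>0$, which gives the condition in (a). For $k=2,3$, (5.1) and (5.14) give $T_*\ge c\tau^{-(k-1)/2+\varepsilon}$ for every $\varepsilon>0$. Theorem 1 then gives the stated upper bound.

For $k=2$, Dirichlet's theorem gives $\inf Q=0$ for every $a$. Finally let $k=3$, fix $\varepsilon>0$, and let $\mathcal B$ be the closed set of $a$ for which $\inf_{p\ne0}Q(p)\ge\varepsilon$. Take $a\in\mathcal B$; constants may now depend on $a$ and $\varepsilon$.

By Minkowski's convex body theorem, for every large $N$ there is a nonzero integer vector $p$ with

$$|t|\le CN,\qquad |s|\le\varepsilon/4,\qquad |e|\le1/N .$$

Since $Q(p)\ge\varepsilon$, we have $|p|\asymp|t|\asymp N$. The equation $a'+(s/t)a'^2=p/t$ has a solution $a'$ within $CN^{-2}$ of $a$. If $c$ is small, every $a''$ within $cN^{-2}$ of $a'$ satisfies $p=ta''+sa''^2+O(c/N)$, and so has $Q(p)<\varepsilon$.

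Thus arbitrarily small balls about $a$ have a fixed proportion of their volume outside $\mathcal B$. By the Lebesgue density theorem, $\mathcal B$ is null, and hence $\inf Q=0$ for almost every $a$. The exponents cannot be increased, by parts (b) and (c) of Theorem 2. □
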